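# Superlinear convergence of approximate Gauss–Newton-type methods for weakly closed ill-posed problems under a source condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ill-posed equation $F(x)=0$ in Hilbert spaces, where $F'$ is Lipschitz continuous with constant $L$ and the solution satisfies $x^*-u_0=F'(x^*)^*w$. We modify the approximate iteratively regularized Gauss–Newton method so that it converges locally R-superlinearly, with one evaluation of $F$ and $F'$ per step. This requires that $F$ be weakly closed and twice differentiable at $x^*$, that the relative errors of the linear solves tend to zero, and that a nondegeneracy condition hold. The last condition is automatic if $L\|w\|<1$ or $F'(x^*)$ is injective. Without either weak closedness or the second derivative, no deterministic first-order method converges superlinearly on the whole class. Under a stronger source condition and an additional smoothing condition we obtain the R-order $4/3$, which is optimal for such methods.

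**Key words:** nonlinear ill-posed equation, iterative regularization, inexact Gauss–Newton method, secant update, superlinear convergence.

## 1. INTRODUCTION

Many inverse problems lead to an equation

$$F(x)=0, \tag{1}$$

where $F$ is a Fréchet differentiable operator between real Hilbert spaces $H$ and $Y$. Let $x^*$ be a solution and put $T=F'(x^*)$. We allow $T$ to have a nontrivial kernel and a non-closed range, so the classical theory of Newton's method does not apply.

A standard substitute is Bakushinskii's iteratively regularized Gauss–Newton method [1]. If $F'$ is merely Lipschitz continuous, its analysis rests on a source condition

$$x^*-u_0=(T^*T)^pv,\qquad p\ge 1/2, \tag{2}$$

with a test function $u_0$ and a small element $v$; see [2,10,11]. In these works the ratios of successive regularization parameters are bounded, and the estimates for exact data are at best geometric.

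Our starting point is the theorem of Kangro, Kangro and Vaarmann [14], which allows relaxation parameters and approximate inverses. Let $p=1$, let $K$ bound $\|F'\|$, and let $L$ be the Lipschitz constant of $F'$. They prove $\|x_k-x^*\|\le C\beta^k$ for $q\le\beta<1$, where

$$q=\bar\theta+(1+\bar\theta)\left(\sqrt{2KL\|v\|}+2KL\|v\|\right)$$

and $\bar\theta$ bounds the relative error of a step.

We replace the relaxation parameter by a secant operator and choose the regularization parameter from the computed corrections. Theorem 1 retains the estimate of [14] under weaker source and smallness conditions. If $F$ is also weakly closed and twice differentiable at $x^*$, and the linear solves become asymptotically exact, the same method gives

$$\|x_k-x^*\|^{1/k}\to0 .$$

Weak closedness is the usual assumption in nonlinear Tikhonov regularization [4]. Under these additional assumptions, Theorem 2 replaces smallness of the source element by a nondegeneracy condition. Theorem 3 gives the order $4/3$ for $p=1$ under a smoothing condition. These results are local, and Theorem 4 supplies corresponding lower bounds.

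Several of our tools are known. Broyden's update and its analysis in the Frobenius norm are classical [3], and the role of compactness for its superlinear convergence in Hilbert space was studied by Griewank [6]. Our treatment of rejected steps is close to the online learning analysis in [9]. Secant acceleration of linearly convergent Newton-type iterations is studied in [5]. Ito and Jin [7] replaced smallness by a second-order condition for Tikhonov regularization, and our nondegeneracy condition corresponds to noncriticality of a Lagrange multiplier [8]. The lower bounds use the resisting oracle technique of Nemirovsky and Yudin [16].

For ill-posed problems, Kaltenbacher [12] uses secant updates to approximate $F'$. Kuess and Walther [15] obtain superlinear convergence of a regularized secant method for the least squares Hessian, assuming a Hilbert–Schmidt initial error. In our setting that Hessian equals $T^*T$ at the solution and need not have a bounded inverse, so we approximate a different operator. Stabilized SQP methods [17] converge quadratically, but they evaluate second derivatives. To our recollection, faster than geometric decay of the parameters has been considered under structural conditions on the nonlinearity [13]. We know of no earlier superlinear result under the assumptions of Theorem 1 or 2.

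## 2. METHODS AND CONVERGENCE THEOREMS

Put $M(x,\alpha)=F'(x)^*F'(x)+\alpha I$. The Tikhonov functional linearized at $x$ is minimized by $x-G(x,\alpha)$, where

$$G(x,\alpha)=M(x,\alpha)^{-1}\left[F'(x)^*F(x)+\alpha(x-u_0)\right]. \tag{3}$$

The method of [14] is

$$x_{k+1}=x_k-\varepsilon_kD_k\left[F'(x_k)^*F(x_k)+\alpha_k(x_k-u_0)\right], \tag{4}$$

with $|1-\varepsilon_k|\le c_\varepsilon$ and $\|I-D_kM_k\|\le\mu_0$, where $M_k=M(x_k,\alpha_k)$. Its step approximates $G(x_k,\alpha_k)$ with relative error at most $\bar\theta=c_\varepsilon+(1+c_\varepsilon)\mu_0$.

Our modification rests on the following observation, made precise in (17). Suppose that $\|x-x^*\|$ is much smaller than $\sqrt\alpha$ and much larger than the regularization error. Then $G(x,\alpha)$ is close to $J(x-x^*)$, where $J$ is a fixed compact perturbation of the identity. The method keeps $\alpha$ in this range and approximates $J$ by secant updates.

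For small $\sigma>0$, fix a function $\lambda=\lambda(\sigma)\ge1$ and a tolerance $0\le\theta(\sigma)\le\bar\theta<1$. We call $g$ a *correction at $x$ on level $\sigma$* if

$$\|g-G(x,\alpha)\|\le\theta(\sigma)\|G(x,\alpha)\|,\qquad \alpha=\lambda^4\sigma^2. \tag{5}$$

Any positive tolerance can be met with an operator $D$ such that $\|I-DM\|\le\mu_0<1$, because $D\sum_{i<n}(I-MD)^i$ has relative error at most $\mu_0^n$.

The method stores a point $x_k$, a correction $g_k$, a number $\sigma_k>0$, and an operator $J_k$ such that $J_k-I$ has finite rank. Initially $J_0=I$ and $g_0$ is a correction at $x_0$ on level $\sigma_0$. Write $\lambda_k=\lambda(\sigma_k)$ and fix $0<\gamma<1$ and $c\ge1$. There are two kinds of steps.

*Plain step.* Put $x_{k+1}=x_k-g_k$, $\sigma_{k+1}=\gamma\sigma_k$ and $J_{k+1}=J_k$. Compute a correction $g_{k+1}$ at $x_{k+1}$ on level $\sigma_{k+1}$.

*Secant step.* If $J_k$ is invertible, put $s_k=-t_kJ_k^{-1}g_k$ with the largest $t_k\in(0,1]$ for which $\|s_k\|\le\lambda_k\sigma_k$. Otherwise $J_k$ has a nontrivial kernel; put $t_k=0$ and take $s_k$ in the kernel with norm $\lambda_k\sigma_k$. In both cases

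$$J_ks_k=-t_kg_k,\qquad \|s_k\|\le\lambda_k\sigma_k,\qquad t_k=1\ \text{ if }\ \|s_k\|<\lambda_k\sigma_k. \tag{6}$$

Compute a correction $\tilde g_k$ at $x_k+s_k$ on level $\sigma_k$. With $y_k=\tilde g_k-g_k$ and $N_k=\max\{\|s_k\|,\sigma_k\}$, put

$$J_{k+1}=J_k+\frac{(y_k-J_ks_k)\langle s_k,\cdot\rangle}{N_k^2},\qquad \tilde\sigma_k=\max\left\{c\|\tilde g_k\|,\frac{\sigma_k}{\lambda_k}\right\}. \tag{7}$$

If $\tilde\sigma_k<\sigma_k$, set $(x_{k+1},g_{k+1},\sigma_{k+1})=(x_k+s_k,\tilde g_k,\tilde\sigma_k)$. Otherwise keep $(x_k,g_k,\sigma_k)$. The operator $J_k$ is updated in either case.

Each step needs one evaluation of $F$ and $F'$, one approximate regularized solve, and linear algebra of dimension $O(k)$.

We assume throughout that $F(x^*)=0$ and that

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in S=\{x:\|x-x^*\|\le R\}, \tag{8}$$

$$x^*-u_0=T^*w. \tag{9}$$

We take $w$ in the closure of the range of $T$, which is no restriction. By the spectral theorem, the nondecreasing function

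$$\omega(\alpha)=\sqrt\alpha\,\|(TT^*+\alpha I)^{-1/2}w\|$$

then tends to zero as $\alpha\to0$. We require

$$1\le\lambda\le\sigma^{-1/4},\qquad \lambda\to\infty\quad\text{and}\quad\lambda^3\omega(\lambda^4\sigma^2)\to0\quad\text{as }\sigma\to0. \tag{10}$$

Such a function always exists, for instance $\lambda=\min\{\sigma^{-1/4},\omega(\sigma)^{-1/4}\}$ for small $\sigma$. Under (2) with $1/2<p\le1$, condition (9) holds and $\omega(\alpha)\le\|v\|\alpha^{p-1/2}$. Then $\lambda=\ln(1/\sigma)$ satisfies (10) for small $\sigma$, whatever $p$ and $v$ are. For $p=1$ one may also take $\lambda=\sigma^{-1/6}$.

The additional assumptions for superlinear convergence are the following.

**(W)** $F$ is weakly sequentially closed on $S$: if $x_n\in S$, $x_n\rightharpoonup x$ and $F(x_n)\rightharpoonup y$, then $F(x)=y$.

**(D)** $F'$ is Fréchet differentiable at the point $x^*$.

We abbreviate

$$\rho=L\|w\|,\qquad q_0=\bar\theta+(1+\bar\theta)\rho,\qquad \nu(\sigma)=\frac{2L(1+\rho)}{\lambda}+(L+2\lambda^3)\,\omega(\lambda^4\sigma^2). \tag{11}$$

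By (10), $\nu(\sigma)\to0$ as $\sigma\to0$.

**Theorem 1.** *Let (8)–(10) hold, let $q_0<\gamma<\beta<1$, and put $c=1/(1-\gamma)$. Suppose that*

$$\|x_0-x^*\|\le\sigma_0,\qquad 2\sigma_0^{3/4}\le R,\qquad 2\nu(\sigma)\le\gamma-q_0\quad(0<\sigma\le\sigma_0). \tag{12}$$

*Let step $k$ be a secant step if $\sigma_k\le\sigma_0\beta^{k+1}$, and a plain step otherwise.*

*(a) All evaluations take place in $S$, and $\|x_k-x^*\|\le\sigma_k\le\sigma_0\beta^k$ for all $k$.*

*(b) If also (W) and (D) hold and $\theta(\sigma)\to0$ as $\sigma\to0$, then*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=\lim_{k\to\infty}\sigma_k^{1/k}=0.$$

**Remark 1.** Under the assumptions of [14], with a region containing a ball around $x^*$, we have $w=Tv$ and $\rho\le KL\|v\|$. Hence every $\beta$ permitted there exceeds $q_0$. One may run (4) from any starting point allowed in [14] until its error bound $C\beta^k$ qualifies as $\sigma_0$ in (12), and then switch to the present method. The resulting sequence satisfies the estimate of [14] at every index, and it converges superlinearly under the conditions of (b).

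*Proof.* We write

$$h=x-x^*,\qquad h_k=x_k-x^*,\qquad d(x)=(F'(x)-T)^*w,\qquad Q_\alpha=\alpha(T^*T+\alpha I)^{-1}.$$

Then $\|d(x)\|\le\rho\|h\|$ and $\|Q_\alpha\|\le1$. Steps 1, 3 and 4 below do not use smallness of $\rho$.

*Step 1: the basic estimate.* For $x\in S$ and $\alpha>0$ we claim that

$$\|G(x,\alpha)-h+Q_\alpha d(x)\|\le L(1+\rho)\frac{\|h\|^2}{\sqrt\alpha}+\left(2\sqrt\alpha+L\|h\|\right)\omega(\alpha). \tag{13}$$

Put $A=F'(x)$ and $M=M(x,\alpha)$. By (3) and (9),

$$G(x,\alpha)-h+Q_\alpha d(x)=M^{-1}A^*(F(x)-Ah)+\alpha M^{-1}A^*w-(\alpha M^{-1}-Q_\alpha)d(x).$$

Since $\|M^{-1}A^*\|\le1/(2\sqrt\alpha)$ and $\|F(x)-Ah\|\le L\|h\|^2/2$, the first term has norm at most $L\|h\|^2/(4\sqrt\alpha)$.

For the second term, put $w_1=\alpha(TT^*+\alpha I)^{-1}w$ and $v_1=T^*(TT^*+\alpha I)^{-1}w$. Then

$$w=w_1+(T-A)v_1+Av_1,\qquad \|w_1\|^2+\alpha\|v_1\|^2=\omega(\alpha)^2.$$

Using $\|M^{-1}A^*A\|\le1$, we get

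$$\|\alpha M^{-1}A^*w\|\le\frac{\sqrt\alpha}{2}\left(\|w_1\|+L\|h\|\|v_1\|\right)+\alpha\|v_1\|\le\left(2\sqrt\alpha+L\|h\|\right)\omega(\alpha).$$

For the third term, the identity

$$\alpha M^{-1}-Q_\alpha=M^{-1}\left[(T-A)^*T+A^*(T-A)\right]Q_\alpha$$

and $\|TQ_\alpha\|\le\sqrt\alpha/2$ give $\|\alpha M^{-1}-Q_\alpha\|\le L\|h\|/\sqrt\alpha$. This proves (13).

Call a pair $(x,\sigma)$ *admissible* if $\sigma\le\sigma_0$ and $\|h\|\le2\lambda\sigma$. Then $\|h\|\le2\sigma^{3/4}\le R$, so $x\in S$. For an admissible pair and $\alpha=\lambda^4\sigma^2$, (13) yields

$$\|G(x,\alpha)-h+Q_\alpha d(x)\|\le\nu(\sigma)\,m,\qquad m=\max\{\|h\|,\sigma/\lambda\}. \tag{14}$$

By construction, $g_k$ is always a correction at $x_k$ on some level $\hat\sigma_k\le\sigma_0$ with

$$\hat\sigma_k^{5/4}\le\hat\sigma_k/\lambda(\hat\sigma_k)\le\sigma_k\le\hat\sigma_k. \tag{15}$$

*Step 2: proof of (a).* By (5), (12) and (14), a correction $g$ belonging to an admissible pair satisfies

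$$\|g-h\|\le\bar\theta\|h\|+(1+\bar\theta)\|G(x,\alpha)-h\|\le(q_0+2\nu(\sigma))m\le\gamma m. \tag{16}$$

Assume that $\|h_k\|\le\sigma_k\le\sigma_0\beta^k$. Then $(x_k,\hat\sigma_k)$ is admissible. In a plain step, (15) and (16) give

$$\|h_{k+1}\|=\|h_k-g_k\|\le\gamma\sigma_k=\sigma_{k+1}\le\sigma_0\beta^{k+1}.$$

In a secant step, $\sigma_{k+1}\le\sigma_k\le\sigma_0\beta^{k+1}$. The pair $(x_k+s_k,\sigma_k)$ is admissible by (6). If $\|h_k+s_k\|>\sigma_k/\lambda_k$, then (16) gives $(1-\gamma)\|h_k+s_k\|\le\|\tilde g_k\|$. Thus $\|h_k+s_k\|\le\tilde\sigma_k$ in all cases, and $\|h_{k+1}\|\le\sigma_{k+1}$ whether or not the trial point is accepted. Part (a) follows by induction.

*Step 3: the limit operator.* Assume (W) and (D). The functional $\varphi(x)=\langle w,F(x)\rangle$ has gradient $T^*w+d(x)$. Its Hessian $B=d'(x^*)$ exists and is self-adjoint, with $\|B\|\le\rho$.

We show that $B$ is compact. Since $F$ is bounded on $S$, (W) and a subsequence argument show that $\varphi$ is weakly sequentially continuous on $S$. Let $z_n\rightharpoonup0$. As $t\to0$,

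$$\varphi(x^*+tz_n)=t\langle T^*w,z_n\rangle+\tfrac12t^2\langle Bz_n,z_n\rangle+o(t^2)$$

uniformly in $n$. Letting first $n\to\infty$ and then $t\to0$ gives $\langle Bz_n,z_n\rangle\to0$. Apply this conclusion to the weakly null sequences $z_n\pm Bz_n$ and subtract. We obtain $4\|Bz_n\|^2\to0$, so $B$ is compact.

Let $P$ be the orthogonal projector onto the kernel of $T$, and put

$$J=I-PB.$$

As $\alpha\to0$, $Q_\alpha\to P$ strongly. Since $B$ is compact, $\|(Q_\alpha-P)B\|\to0$. Consequently

$$\eta(\sigma)=\nu(\sigma)+\sup_{0<\|h\|\le2\sigma^{3/4}}\frac{\|d(x^*+h)-Bh\|}{\|h\|}+\sup_{0<\alpha\le\sigma}\|(Q_\alpha-P)B\|$$

tends to zero with $\sigma$. Since $\lambda^4\sigma^2\le\sigma$, (14) gives $\|G(x,\alpha)-Jh\|\le\eta(\sigma)m$ for admissible pairs.

Suppose from now on that $J$ is injective, as it is when $\rho<1$. By the Fredholm alternative $J$ is invertible. Put $\Gamma=\max\{\|J\|,\|J^{-1}\|\}\ge1$. By (5), every correction belonging to an admissible pair satisfies

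$$\|g-Jh\|\le\left(\Gamma\theta(\sigma)+2\eta(\sigma)\right)m. \tag{17}$$

*Step 4: one secant step.* Put $C_0=192c\Gamma^4$ and fix $0<\xi<1/C_0$. Choose $J_\xi$ such that $J_\xi-I$ has finite rank and $\|J_\xi-J\|\le\xi$. With $\|\cdot\|_2$ denoting the Hilbert–Schmidt norm, define

$$V_k=\sigma_k\exp\left(\frac{\|J_k-J_\xi\|_2^2}{(6\Gamma\xi)^2}\right).$$

This number is finite and at least $\sigma_k$, and plain steps do not increase it. Suppose that step $k$ is a secant step and that

$$\begin{gathered}\lambda_k\ge1/\xi,\qquad \|h_k\|\le2\Gamma\sigma_k,\qquad \|g_k-Jh_k\|\le\xi\max\{\|h_k\|,\sigma_k\},\\ \|\tilde g_k-J(h_k+s_k)\|\le\xi\max\{\|h_k+s_k\|,\sigma_k\}.\end{gathered} \tag{18}$$

We claim that

$$V_{k+1}\le C_0\xi\,V_k. \tag{19}$$

From (18) we have

$$\|g_k\|\le4\Gamma^2\sigma_k,\qquad \|y_k-Js_k\|\le5\Gamma\xi N_k,\qquad \|y_k-J_\xi s_k\|\le6\Gamma\xi N_k.$$

Put $u=s_k/N_k$, $b=(y_k-J_ks_k)/N_k$ and $\ell=\|b\|$. Then $\|u\|\le1$, $J_{k+1}=J_k+b\langle u,\cdot\rangle$, and $\|(J_k-J_\xi)u+b\|\le6\Gamma\xi$. Therefore

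$$\|J_{k+1}-J_\xi\|_2^2-\|J_k-J_\xi\|_2^2=2\langle(J_k-J_\xi)u,b\rangle+\ell^2\|u\|^2\le12\Gamma\xi\ell-\ell^2. \tag{20}$$

Next we show that

$$\sigma_{k+1}\le\max\{8c\Gamma^3\ell,\xi\}\,\sigma_k. \tag{21}$$

If $\ell>1/(4\Gamma)$, this follows from $\sigma_{k+1}\le\sigma_k$. Otherwise, since $5\Gamma\xi\le1/(4\Gamma)$,

$$\|s_k\|\le\Gamma\|Js_k\|\le\Gamma\left(\|J_ks_k\|+(\ell+5\Gamma\xi)N_k\right)\le4\Gamma^3\sigma_k+\tfrac12N_k.$$

Hence $N_k\le8\Gamma^3\sigma_k<\lambda_k\sigma_k$, and (6) gives $t_k=1$. It follows that $\tilde g_k=y_k-J_ks_k$ and $\|\tilde g_k\|\le8\Gamma^3\ell\sigma_k$. As $\sigma_{k+1}\le\tilde\sigma_k$, we obtain (21).

With $\tau=\ell/(6\Gamma\xi)$, inequalities (20) and (21) give

$$V_{k+1}/V_k\le48c\Gamma^4\xi\,\max\{\tau,1\}\exp(2\tau-\tau^2).$$

Using $\tau\le\exp(\tau-1)$, we see that $\max\{\tau,1\}\exp(2\tau-\tau^2)\le\exp(5/4)<4$. This proves (19).

*Step 5: proof of (b).* Let $n_k$ be the number of plain steps among steps $0,\dots,k-1$. If $j$ is the last of them, then

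$$\sigma_0\beta^k\le\sigma_0\beta^{j+1}<\sigma_j\le\sigma_0\gamma^{n_k-1}.$$

Thus $n_k\le1+\kappa k$, where $\kappa=\ln\beta/\ln\gamma<1$.

Fix $\xi$ as in Step 4. By (a), (15) and (17), there is $k_0$ such that (18) holds in every secant step with $k\ge k_0$. For $k\ge k_0$, (19) therefore gives

$$\sigma_k\le V_{k_0}(C_0\xi)^{(1-\kappa)k-k_0-1}. \tag{22}$$

Hence $\limsup\sigma_k^{1/k}\le(C_0\xi)^{1-\kappa}$. The iteration does not depend on $\xi$, so we may let $\xi\to0$. ∎

With secant steps alone, the source element may be of any size.

**Theorem 2.** *Let (8)–(10), (W) and (D) hold, and let $I-PB$ be injective. There are $\theta_*,\sigma_*>0$, depending on the problem and on $\lambda$, with the following property. If $\bar\theta\le\theta_*$, $\|x_0-x^*\|\le\sigma_0\le\sigma_*$, and all steps are secant steps with $c=1$, then $\|x_k-x^*\|=O(2^{-k})$. If also $\theta(\sigma)\to0$ as $\sigma\to0$, then $\|x_k-x^*\|^{1/k}\to0$.*

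**Remark 2.** The operator $I-PB$ is injective whenever $T$ is injective or $\rho<1$. Along a line of test functions $u_0=x^*-tT^*w$ it becomes $I-tPB$, so injectivity fails only for a discrete set of values of $t$.

*Proof.* Put $\xi=1/(2C_0)$ and $\theta_*=\xi/(2\Gamma)$. Choose $\sigma_*$ so that $2\sigma_*^{3/4}\le R$ and so that $4\eta\le\xi$ and $\lambda\ge1/\xi$ on $(0,\sigma_*]$. The factor in front of $m$ in (17) is then at most $\xi$.

Assume that $\|h_k\|\le2\Gamma\sigma_k$, which is true for $k=0$. Since $\lambda\ge2\Gamma$, the pairs $(x_k,\hat\sigma_k)$ and $(x_k+s_k,\sigma_k)$ are admissible, and (18) holds. Moreover, (17) gives

$$\|h_k+s_k\|\le\Gamma\|\tilde g_k\|+\tfrac12\max\{\|h_k+s_k\|,\sigma_k/\lambda_k\}.$$

Hence $\|h_k+s_k\|\le2\Gamma\tilde\sigma_k$, and so $\|h_{k+1}\|\le2\Gamma\sigma_{k+1}$. By induction and (19), $\sigma_k\le2^{-k}V_0$.

If $\theta(\sigma)\to0$, then for every smaller $\xi$ conditions (18) hold for all large $k$, by (15) and (17). Thus $\limsup\sigma_k^{1/k}\le C_0\xi$ for all small $\xi$. ∎

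For noisy data, the method reaches the order-optimal accuracy in $o(\ln(1/\delta))$ steps. A geometric sequence of parameters needs a multiple of $\ln(1/\delta)$ steps to reach the same level of regularization.

**Corollary.** *Let the assumptions of Theorem 1(b) hold, together with (2) for some $1/2<p\le1$. Let $\lambda=\ln(1/\sigma)$, and let $\sigma_0$ be sufficiently small, independently of $\delta$. Suppose that $F$ is replaced by $F-y^\delta$, where $\|y^\delta\|\le\delta$. Put*

$$\alpha_\delta=\delta^{2/(2p+1)},\qquad a_\delta=\alpha_\delta^p,\qquad l_\delta=\ln(1/a_\delta).$$

*Run the method of Theorem 1 with $\alpha=\max\{\lambda^4\sigma^2,\alpha_\delta\}$ in (5) until $\sigma_k\le a_\delta l_\delta^2$. Then make $\lceil2\ln l_\delta/\ln(1/\gamma)\rceil$ steps of (4) with parameter $\alpha_\delta$ and relative error at most $\bar\theta$. As $\delta\to0$, the final error is $O(\delta^{2p/(2p+1)})$ and the total number of steps is $o(\ln(1/\delta))$.*

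*Proof.* Let $\delta$ be small. The noise adds at most $\delta/(2\sqrt\alpha)\le a_\delta/2$ to the right side of (13). On levels $\sigma>a_\delta l_\delta^2$ we have

$$a_\delta\le\sigma/\lambda^2,\qquad \lambda^4\sigma^2\le\alpha\le\sigma,\qquad \sqrt\alpha\,\omega(\alpha)\le\|v\|\alpha^p=O(\sigma/\lambda^2).$$

So (14) holds with $\nu$ replaced by a function of order $1/\lambda$ that does not depend on $\delta$. For small $\sigma_0$, the proof of Theorem 1 therefore applies until the first stage stops, and $k_0$ in (22) does not depend on $\delta$.

To bound $V_{k_0}$, note that $\|y_k-s_k\|\le3N_k$ by (16), and that in a secant step

$$J_{k+1}-I=(J_k-I)(I-u\langle u,\cdot\rangle)+N_k^{-1}(y_k-s_k)\langle u,\cdot\rangle .$$

Hence $\|J_k-I\|_2\le3k$. By (22), for every $t\in(0,1)$ we have $\sigma_k\le C_tt^k$ with $C_t$ independent of $\delta$. The first stage thus has $o(\ln(1/\delta))$ steps, and it ends with error at most $a_\delta l_\delta^2$.

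Since $a_\delta l_\delta^2/\sqrt{\alpha_\delta}\to0$, estimate (13) shows that, as long as $\|h_k\|\le a_\delta l_\delta^2$, a step of the second stage satisfies

$$\|h_{k+1}\|\le(q_0+o(1))\|h_k\|+O(a_\delta)\le\gamma\max\{\|h_k\|,Ca_\delta\},$$

with $C\ge1$ independent of $\delta$. For small $\delta$ the error stays below $a_\delta l_\delta^2$. After the prescribed $O(\ln\ln(1/\delta))$ steps it is at most $Ca_\delta$. ∎

If the linear part of $d$ is smoothing, the iteration (4) itself has an order greater than one.

**Theorem 3.** *Let (8) hold, and let (2) hold with $p=1$ and $v$ of any size. Suppose that, for a bounded operator $B_1$ and a constant $L_1$,*

$$\|d(x)-(T^*T)^{1/4}B_1(x-x^*)\|\le L_1\|x-x^*\|^{4/3},\qquad x\in S. \tag{23}$$

*Put $C_1=1+2C_2$, where $C_2=\|B_1\|+L_1+L(1+\rho)+(2+L)\|v\|$. Let $\|x_0-x^*\|\le\sigma_0<\min\{R,C_1^{-3}\}$, and choose*

$$\sigma_{k+1}=C_1\sigma_k^{4/3},\qquad \alpha_k=\sigma_k^{4/3},\qquad \|I-\varepsilon_kD_kM_k\|\le\sigma_k^{1/3}.$$

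*Then the iterates (4) satisfy*

$$\|x_k-x^*\|\le\sigma_k=C_1^{-3}(C_1^3\sigma_0)^{(4/3)^k}.$$

*Proof.* The numbers $\sigma_k$ decrease and are less than one. Assume that $\|h_k\|\le\sigma_k$. We have $\|Q_\alpha(T^*T)^{1/4}\|\le\alpha^{1/4}$ and $\omega(\alpha)\le\sqrt\alpha\|v\|$. Hence (13) and (23) give $\|G(x_k,\alpha_k)-h_k\|\le C_2\sigma_k^{4/3}$. As in the first inequality of (16),

$$\|h_{k+1}\|\le\sigma_k^{1/3}\|h_k\|+2C_2\sigma_k^{4/3}\le\sigma_{k+1}.$$

Induction completes the proof. ∎

## 3. TEST PROBLEMS

All examples in this section are treated analytically. We begin with the two problems used in [14], with test functions satisfying (2) for $p=1$.

For Powell's singular function, $w=Tv$ has nonzero entries only in the first two components. These components of $F$ are linear. Hence $d\equiv0$ and (23) holds.

The second problem is $F(x)(t)=\sin(Wx)(t)-t$ in $L^2(0,1/2)$, where $(Wx)(t)=\int_0^tx(s)\,ds$. Here $F'(x)^*w=W^*(w\cos Wx)$ and $Wx^*=\arcsin t$. Since $W$ maps $L^2$ boundedly into $L^\infty$,

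$$d(x^*+h)=-T^*\left(w\tan(Wx^*)\,Wh\right)+O(\|h\|^2).$$

By the polar decomposition, $T^*$ is $(T^*T)^{1/4}$ times a bounded operator, so (23) holds again. Theorem 3 therefore gives local convergence of R-order at least $4/3$ for both problems.

We now turn to lower bounds. A *first-order method* is any deterministic rule that, given $u_0$ and $x^{(0)}$, selects $x^{(k)}$ from the values $F(x^{(i)})$ and the operators $F'(x^{(i)})$, $i<k$. The spaces below are identified with $\ell^2$ in a fixed way. For the methods of Section 2, the iterate $x_k$ is one of the evaluation points $x^{(0)},\dots,x^{(k)}$, so the bounds apply to it as well.

**Theorem 4.** *There is an absolute constant $r\in(0,1/4]$ such that the following holds for every first-order method.*

*In each of the cases (i)–(iii) there is a uniquely solvable equation, with a test function and a starting point, such that $T$ is compact and injective, (2) holds with $p=1$, and, for $\bar\theta=0$, we have $q<1$ and the assumptions of Theorem 1(a) are met. In addition:*

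*(i) condition (D) holds and $\|x^{(k)}-x^*\|\ge r^{k+1}$;*

*(ii) condition (W) holds and $\|x^{(k)}-x^*\|\ge r^{k+1}$;*

*(iii) both conditions hold and $\|x^{(k)}-x^*\|\ge r_1\cdots r_{k+1}$, where $r_j\in(0,r]$ is any prescribed sequence tending to zero.*

*There is also a uniquely solvable problem satisfying the assumptions of Theorem 3 for which $\|x^{(k)}-x^*\|\ge\exp(-C(4/3)^k)$ with a constant $C$.*

*Proof.* In cases (i) and (ii) put $r_j=r$. Let $\zeta_j=r_1\cdots r_j$, and let $\{e_j,f_j:j\ge1\}$ be an orthonormal basis of $\ell^2$, to be chosen later. Write $z_j=\langle z,e_j\rangle$ and $z^*=\sum\zeta_je_j$.

In cases (i) and (iii) put $\hat z_j=z_j$. In case (ii) put $\hat z_j=2^{-j}\chi(2^jz_j)$, where $\chi$ is a fixed smooth function with compact support and $\chi(t)=t$ for $|t|\le1$. Define

$$\Phi(z)=\zeta_1\hat z_1+\sum_{j\ge1}r_{j+1}\left(\hat z_j\hat z_{j+1}-\tfrac12r_{j+1}\hat z_j^2\right),$$

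and let $F:\mathbb R\times\ell^2\to\mathbb R\times\ell^2\times\ell^2$ be given by

$$F(t,z)=\left(t+\Phi(z)-\Phi(z^*),\ \ r(z_j^3-\zeta_j^3)_j,\ \ r\left(z_j^2\langle z,f_j\rangle\right)_j\right).$$

Its only zero is $x^*=(0,z^*)$. From $\zeta_{j+1}=r_{j+1}\zeta_j$ and $\zeta_j<2^{-j}$ we get $\nabla\Phi(z^*)=z^*$. Thus

$$T(t,z)=\left(t+\langle z^*,z\rangle,\ \ (3r\zeta_j^2z_j)_j,\ \ (r\zeta_j^2\langle z,f_j\rangle)_j\right),$$

which is compact and injective. For $u_0=(-1,0)$ and $v=(1,0)$ we have $T^*Tv=(1,z^*)=x^*-u_0$.

The Hessians of the partial sums of $\Phi$ are tridiagonal with entries $O(r)$. In case (ii) this holds because $\partial\Phi/\partial\hat z_j=O(r2^{-j})$, while the second derivative of $\hat z_j$ with respect to $z_j$ is $O(2^j)$; in that case the series and its gradient converge uniformly. Hence, for $R=1$, we have $K=O(1)$ and $L=O(r)$ with absolute constants. Take $x^{(0)}=0$, so that $\|x^{(0)}-x^*\|\le2r$. For small $r$ we get $q<1$, and (12) holds with $\sigma_0=2r$, $\gamma=1/2$ and $\lambda=\sigma^{-1/6}$.

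In cases (i) and (iii), $F$ is a continuous polynomial, so (D) holds. In cases (ii) and (iii), the series for $\Phi$ converges uniformly on bounded sets, so $\Phi$ is weakly sequentially continuous. The other components of $F$ are bounded on bounded sets and weakly continuous in each coordinate. Thus (W) holds in these two cases.

We choose the basis during the run of the method. Once $x^{(k)}=(t^{(k)},z^{(k)})$ is known, take a unit vector $e_{k+1}$ orthogonal to $z^{(0)},\dots,z^{(k)}$ and to all basis vectors already chosen. Then take a unit vector $f_{k+1}$, orthogonal to all vectors $e_i,f_i$ chosen so far, such that the span of $e_i,f_i$, $i\le k+1$, contains the $(k+1)$th standard unit vector. This produces an orthonormal basis with $z_j^{(k)}=0$ for $j>k$. Consequently $F(x^{(k)})$ and $F'(x^{(k)})$ depend only on $e_i,f_i$ with $i\le k+1$, and the construction is consistent. The $e_{k+1}$-coordinate gives $\|x^{(k)}-x^*\|\ge\zeta_{k+1}$, which proves (i)–(iii).

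For the last assertion let $H=Y=\bigoplus_{j\ge1}\mathbb R^{j+1}$, with subscripts now denoting blocks, and let $u_0=x^{(0)}=0$. Put

$$\tau_1=r,\qquad \tau_j^3=2^{2-j}\tau_{j-1}^4\quad(j\ge2),\qquad \zeta_j=2^{-j}\tau_j^2,$$

so that $\tau_j\zeta_j=\zeta_{j-1}^2$. For unit vectors $e_j\in\mathbb R^{j+1}$ define

$$F(x)_1=\tau_1(x_1-\zeta_1e_1),\qquad F(x)_j=\tau_jx_j-\langle x_{j-1},e_{j-1}\rangle^2e_j\quad(j\ge2).$$

Then (8) holds with $L=2$, and the only zero is $x^*=(\zeta_je_j)_j$.

Let $\Lambda$ multiply block $j$ by $\tau_j$. We have $T=\Lambda(I-E)$, where $E$ maps block $j-1$ to block $j$ with norm $2\zeta_{j-1}/\tau_j=\tau_j^2/\tau_{j-1}^2\le r^{2/3}$. Since the $\tau_j$ decrease, $E^*\Lambda^n=\Lambda^nE_n$ with $\|E_n\|\le r^{2/3}$ for $n=1,2$. Therefore

$$T^*=\Lambda(I-E_1),\qquad T^*T=\Lambda^2(I-E_2)(I-E).$$

As $x^*=\Lambda^2(2^{-j}e_j)_j$, condition (2) holds with $p=1$ and $\|v\|=O(1)$. The element $w=Tv$ satisfies $\|w_j\|=O(\tau_j)$, and $d(x^*+h)=Bh$ with

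$$(Bh)_j=-2\langle w_{j+1},e_{j+1}\rangle\langle h_j,e_j\rangle e_j.$$

So $\Lambda^{-1}B$ is bounded and $B=T^*(I-E_1)^{-1}\Lambda^{-1}B$, which gives (23). All constants stay bounded as $r\to0$, while $\|x^{(0)}-x^*\|\le r^2$. Hence Theorem 3 applies for small $r$.

Finally, once $x^{(k)}$ is known, choose $e_{k+1}\in\mathbb R^{k+2}$ orthogonal to the $(k+1)$th blocks of $x^{(0)},\dots,x^{(k)}$. As before, $F(x^{(k)})$ and $F'(x^{(k)})$ depend only on $e_1,\dots,e_{k+1}$, and $\|x^{(k)}-x^*\|\ge\zeta_{k+1}$. The recursion for $\tau_j$ gives $\ln(1/\zeta_j)=O((4/3)^j)$. ∎

## 4. CONCLUDING REMARKS

Under the assumptions of [14] alone, no first-order method converges superlinearly on every problem. When $F$ is also weakly closed and twice differentiable at the solution, and the linear solves become asymptotically exact, the method of Theorem 1 does so while keeping the geometric bound. By Theorem 4, neither assumption on $F$ can simply be omitted, and the superlinear convergence can be arbitrarily slow without a further condition such as (23).

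Our rates are R-rates and count linearizations. They do not account for the work inside the linear solves or for the growing storage of $J_k$. In the borderline case $p=1/2$, the choice of $\lambda$ requires a bound on the decay of $\omega$. The choice of a test function satisfying the source condition is not addressed here, and the practical performance of the secant steps remains to be tested.
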